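# Conditional Value-at-Risk and Average Value-at-Risk in Linear Regression: Short Proofs and Corrected Variances

Claude

*Autonomous unpublished manuscript*

We give short proofs of strong consistency and asymptotic normality for the least squares residual estimators of conditional risk studied by Chun, Shapiro and Uryasev. The errors are iid with finite variance $\sigma^2$ and independent of the predictors, which have a nonsingular limiting covariance matrix. For Value-at-Risk, consistency is proved when the error quantile is unique, and normality when the error distribution function has a positive derivative there. For Average Value-at-Risk, consistency needs no further condition, and normality is proved when the quantile is unique and is not an atom.

The original statements need two corrections. Their variances are too large by $\sigma^2/N$, where $N$ is the sample size, and the condition on atoms cannot be dropped. Each limit law is reduced to the central limit theorem by one elementary inequality, without coverings, the convexity lemma or the Delta theorem. The method also gives the limit law of the mixed quantile estimator when the derivative is positive at each quantile used.

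*Key words*: Value-at-Risk, Average Value-at-Risk, least squares residuals, quantile regression, monotone maps, asymptotic variance

## 1. Introduction

An analyst who wants the risk of an asset in a given market scenario can regress its losses on market variables, and then add the risk of the residuals to the fitted value. Attaching a confidence interval to this number is harder, because the residuals are dependent and the usual risk measures are not smooth.

To state the problem, fix $\alpha\in(0,1)$. For an integrable random variable $Y$ with cumulative distribution function (cdf) $F_Y$, let

$$\mathsf{V@R}_\alpha(Y)=\inf\{t:F_Y(t)\ge\alpha\},\qquad \mathsf{AV@R}_\alpha(Y)=\min_{t}\big\{t+(1-\alpha)^{-1}\mathbb E[Y-t]_+\big\}.\tag{1}$$

The convex function being minimized has right derivative $(F_Y(t)-\alpha)/(1-\alpha)$, so the minimum is attained at $\mathsf{V@R}_\alpha(Y)$ (Rockafellar and Uryasev 2002). Both measures satisfy $\rho(Y+a)=\rho(Y)+a$ for constants $a$.

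We consider the model

$$Y_i=\beta_0+\beta^\top X_i+\varepsilon_i,\qquad i=1,\dots,N,\tag{2}$$

with $X_i\in\mathbb R^k$. Write $\bar X=N^{-1}\sum_iX_i$, $z_i=X_i-\bar X$ and $C_N=N^{-1}\sum_iz_iz_i^\top$. Two conditions are assumed throughout.

**(C1)** The errors are iid copies of a variable $\varepsilon$ with cdf $F$ and variance $\sigma^2<\infty$.

**(C2)** The predictors are either a nonrandom sequence with $\bar X\to\mu$ and $C_N\to C$, or an iid sequence, independent of the errors, with mean $\mu$ and covariance matrix $C$. In both cases $C$ is nonsingular.

The quantity to be estimated, at a fixed $x$, is $\rho(Y|x)=\beta_0+\beta^\top x+\rho(\varepsilon)$.

The main result of Chun, Shapiro and Uryasev (2011), cited below as CSU, is the pair of statements around their formulas (31) and (33). These assert consistency of the residual estimators and give their asymptotic variances. **The variance formulas are false as printed, and we prove the corrected statements.** We do not need the bounded predictors assumed in their Appendix A. All references are to the version of 3 April 2011.

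Expansions of residual quantiles are classical, and we do not claim the $\mathsf{V@R}$ limit as new. Ruppert and Carroll (1980) is the closest work. Jurečková and Picek (2005, 2026) treat residuals from rank estimators. The classical proofs rest on uniform linearity results such as those of Koul (1969) and Bickel (1975), obtained by cutting the parameter set into cells and bounding the oscillation on each. The shortest alternative known to us is the method of Pollard (1991) and Hjort and Pollard (1993). It uses a convexity lemma, itself proved by a grid or a diagonal argument, followed by a lemma on nearness of minimizers. Ritov (1987) gives a related uniformity principle for monotone random fields. For $\mathsf{AV@R}$ of directly observed data, Zwingmann and Holzmann (2016) and Wei and Zitikis (2022) prove normality without a density.

Our proof makes two simplifications.

- For $\mathsf{V@R}$, the passage from fixed to estimated parameters is a single average over a ball. We borrow this device from estimates for monotone maps in optimal transport (see Gutiérrez and Montanari 2021, Lemma 4.1). The quantile is then located by evaluating the empirical cdf at two points, in the spirit of Ghosh (1971). No preliminary rate for it is needed.
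- For $\mathsf{AV@R}$, no uniform approximation is needed. One two-sided bound removes the estimated slope and the estimated quantile together, and gives both consistency and normality. Without predictors it is essentially the bound of Wei and Zitikis (2022, Corollary 2.1).

Both inequalities are proved below. The only limit theorems we use are Kolmogorov's strong laws and Lindeberg's central limit theorem.

Section 2 defines the estimators and Section 3 states the results. Section 4 illustrates the two corrections, and Section 5 concludes. The proofs are completed in Appendices A–C.

## 2. The Estimation Procedures

For $y\in\mathbb R^N$, let $\rho_N(y)$ be the value of $\rho$ at the empirical distribution of $y_1,\dots,y_N$. Take $N$ so large that $C_N$ is nonsingular. Let $\tilde\beta_0,\tilde\beta$ be the least squares estimators and $e$ the vector of residuals. The *least squares residual* (LSR) estimator is

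$$T_N=\tilde\beta_0+\tilde\beta^\top x+\rho_N(e).$$

Put $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$ and

$$\delta=\tilde\beta-\beta=C_N^{-1}N^{-1}\sum_iz_i\varepsilon_i,\qquad h_i=z_i^\top\delta.\tag{3}$$

By translation equivariance, $T_N$ is the empirical risk of the numbers $Y_i+\tilde\beta^\top(x-X_i)$, in which the fitted intercept does not appear. Substituting (2) gives the exact identity

$$T_N-\rho(Y|x)=(x-\bar X)^\top\delta+\rho_N(\boldsymbol\varepsilon-h)-\rho(\varepsilon).\tag{4}$$

For the second procedure, fix levels $\alpha_1,\dots,\alpha_r\in(0,1)$ and weights $\lambda_j$ with sum one. Let $\psi_j(y)=\alpha_j[y]_++(1-\alpha_j)[-y]_+$, and let $(\check m,\check b)$ be any measurable solution of

$$\min_{m\in\mathbb R^r,\ b\in\mathbb R^k}\ \sum_{j}\sum_i\psi_j(Y_i-m_j-b^\top X_i).\tag{5}$$

The *mixed quantile estimator* is $\check T_N=\sum_j\lambda_j\check m_j+\check b^\top x$. This is the estimator of CSU after their substitution $m_j=\beta_0+\tau_j$. For $r=1$ it is ordinary quantile regression.

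## 3. Large Sample Results

It suffices to treat nonrandom predictors. Indeed, almost every realization of an iid sequence in (C2) satisfies the first alternative of (C2), with the same $\mu$ and $C$. We may condition on it and integrate the conclusions, using bounded convergence for the limit laws.

Let $|\cdot|$ denote the Euclidean norm and put $a_i=N^{-1/2}[1;z_i]\in\mathbb R^{k+1}$. For some constant $c$,

$$D:=\sum_ia_ia_i^\top=\operatorname{diag}(1,C_N),\qquad \sum_i|a_i|^2\le c,\qquad\max_i|a_i|\to0.\tag{6}$$

The last property holds because $N^{-1}\sum_i|X_i|^2$ converges, which forces $|X_N|^2=o(N)$.

All the limit laws come from one statement. Let $d^2=(x-\mu)^\top C^{-1}(x-\mu)$. If $\varphi(\varepsilon)$ and $\chi(\varepsilon)$ have finite variances and $\mathbb E\varphi(\varepsilon)=0$, then

$$N^{-1/2}\sum_i\Big\{\varphi(\varepsilon_i)+(x-\bar X)^\top C_N^{-1}z_i\,\chi(\varepsilon_i)\Big\}\xrightarrow{\mathcal D}\mathcal N\big(0,\ \operatorname{Var}\varphi(\varepsilon)+d^2\operatorname{Var}\chi(\varepsilon)\big).\tag{7}$$

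To see this, use $\sum_iz_i=0$: we may center $\chi$, and the two parts of the sum are uncorrelated. The $i$th normalized summand is at most a constant times $|a_i|(|\varphi(\varepsilon_i)|+|\chi(\varepsilon_i)|)$ in absolute value, so (6) gives Lindeberg's condition.

### 3.1. Least Squares Residual Estimators

Let $q=\mathsf{V@R}_\alpha(\varepsilon)$. We call the quantile *unique* if $F(t)>\alpha$ for every $t>q$.

**Theorem 1 (LSR estimator of $\mathsf{V@R}_\alpha(Y|x)$).** *Assume (C1) and (C2), and let $\rho=\mathsf{V@R}_\alpha$. If the quantile is unique, then $T_N\to\rho(Y|x)$ with probability one (w.p.1). If $F$ has a derivative $f>0$ at $q$, then*

$$N^{1/2}\big(T_N-\rho(Y|x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\ \omega^2+\sigma^2d^2),\qquad\omega^2=\frac{\alpha(1-\alpha)}{f^2}.\tag{8}$$

**Theorem 2 (LSR estimator of $\mathsf{AV@R}_\alpha(Y|x)$).** *Assume (C1) and (C2), and let $\rho=\mathsf{AV@R}_\alpha$. Then $T_N\to\rho(Y|x)$ w.p.1. If the quantile is unique and $\Pr(\varepsilon=q)=0$, then*

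$$N^{1/2}\big(T_N-\rho(Y|x)\big)\xrightarrow{\mathcal D}\mathcal N(0,\ \gamma^2+\sigma^2d^2),\qquad\gamma^2=\frac{\operatorname{Var}([\varepsilon-q]_+)}{(1-\alpha)^2}.\tag{9}$$

The proofs are in Appendices A and B.

**Remark 1.** In place of $d^2$, CSU have $[1;x]^\top\Omega^{-1}[1;x]$, where

$$\Omega=\begin{bmatrix}1&\mu^\top\\ \mu&C+\mu\mu^\top\end{bmatrix}.$$

Block inversion shows that this quadratic form equals $1+d^2$. Their variances for $T_N$ are therefore too large by exactly $\sigma^2/N$. Also, their Appendix B asks only that the quantile be unique. Example 2 below shows that this is not enough.

### 3.2. Quantile and Mixed Quantile Estimators

Let $q_j=\mathsf{V@R}_{\alpha_j}(\varepsilon)$ and $\Delta_{jl}=\min\{\alpha_j,\alpha_l\}-\alpha_j\alpha_l$.

**Theorem 3 (mixed quantile estimator).** *Assume (C1) and (C2), and let $F$ have a derivative $f_j>0$ at each $q_j$. Then*

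$$N^{1/2}\Big(\check T_N-\sum_j\lambda_j\mathsf{V@R}_{\alpha_j}(Y|x)\Big)\xrightarrow{\mathcal D}\mathcal N\bigg(0,\ \sum_{j,l}\frac{\lambda_j\lambda_l\Delta_{jl}}{f_jf_l}+d^2\,\frac{\sum_{j,l}\Delta_{jl}}{(\sum_jf_j)^2}\bigg).\tag{10}$$

This is the matrix formula of CSU's Appendix C, evaluated after centering the predictors, and it needs no correction. Results of this kind go back to Koenker (1984); see also Zou and Yuan (2008). Theorems 1 and 2 do not depend on it. We include it because it follows quickly from the same lemma (Appendix C).

**Remark 2.** For $r=1$ the variance in (10) is $\omega^2+\omega^2d^2$. The two estimators of $\mathsf{V@R}_\alpha(Y|x)$ are thus equally efficient at $x=\mu$. At any other point, LSR is more efficient exactly when $\sigma^2<\omega^2$. This agrees with the simulation reported by CSU for normal errors. There the printed formula favored quantile regression near the mean, while the empirical variances did not.

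## 4. Illustrative Examples

**Example 1 (the extra variance).** With no predictors, $T_N$ for $\mathsf{V@R}_\alpha$ is the sample quantile of $Y_1,\dots,Y_N$. Its asymptotic variance is $\omega^2/N$, whereas formula (31) of CSU gives $(\omega^2+\sigma^2)/N$. The mean of the errors enters the fitted value with a plus sign and every residual with a minus sign, so it contributes nothing to $T_N$. Identity (4) shows that the same cancellation occurs for every $k$.

**Example 2 (an atom at the quantile).** Let $k=1$, $x=0$ and $\alpha=0.9$. Let all $X_i$ and $\varepsilon_i$ be independent and equal to $\pm1$ with equal probabilities. The quantile $q=1$ is unique, $\gamma^2=d^2=0$ and $\sigma^2=1$.

By (4), the error of the $\mathsf{AV@R}$ estimator is the empirical risk of the numbers $\varepsilon_i-X_i\delta$, minus one. None of these numbers exceeds $1+|\delta|$. Each of the four sign patterns has limiting frequency $1/4$, so w.p.1 more than a tenth of the numbers equal $1+|\delta|$ for all large $N$. The error is then exactly $|\delta|$.

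Hence $N^{1/2}(T_N-\rho(Y|0))$ converges in distribution to the absolute value of a standard normal variable. This limit is not normal. Its variance, $1-2/\pi$, agrees neither with (9) nor with formula (33) of CSU.

## 5. Conclusions

Under the conditions of Theorems 1–3, each estimator has an error of the form (7). One part comes from estimating the risk of the noise. The other comes from estimating the slope, and is asymptotically negligible at the mean of the predictors. The fitted intercept adds no third part, and confidence intervals for the LSR estimators should be based on (8) and (9). We have not addressed the remarks of CSU on other risk measures.

## Appendix A: Proof for the LSR Estimator of $\mathsf{V@R}_\alpha(Y|x)$

**Consistency.** Since $\sum_iz_i=0$, we may center the errors in (3). Thus $\delta$ has mean zero and covariance matrix $\sigma^2C_N^{-1}/N$, so $N^{1/2}\delta=O_p(1)$.

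Also $\sum_i|X_i|^2/i^2<\infty$, because the partial sums of $|X_i|^2$ are $O(N)$. Kolmogorov's criterion gives $N^{-1}\sum_iX_i(\varepsilon_i-\mathbb E\varepsilon)\to0$, and hence $\delta\to0$, w.p.1. As $|h|^2=N\delta^\top C_N\delta$, for each $\eta>0$ we have

$$|h|=O_p(1),\qquad\#\{i:|h_i|>\eta\}\le|h|^2/\eta^2=o(N)\quad\text{w.p.1}.\tag{11}$$

Let $G$ be the empirical cdf of $\boldsymbol\varepsilon-h$ and $\hat q$ its $\mathsf{V@R}_\alpha$, so that

$$\hat q\le t\iff G(t)\ge\alpha.\tag{12}$$

By (11) and the strong law, w.p.1 the limit points of $G(t)$ lie between $F(t-\eta)$ and $F(t+\eta)$. So $G(t)\to F(t)$ w.p.1 at each continuity point $t$ of $F$. If $t_1,t_2$ are continuity points with $F(t_1)<\alpha<F(t_2)$, then (12) gives $t_1<\hat q\le t_2$ for all large $N$.

Therefore, w.p.1, $\hat q$ is bounded, and $\hat q\to q$ if the quantile is unique. Consistency follows from (4).

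**Lemma 1.** *Let $F$ have derivative $f$ at a point $q$. For $u\in\mathbb R^{k+1}$, put*

$$\Psi(u)=\sum_ia_i\,\mathbb I\{\varepsilon_i\le q+a_i^\top u\},\qquad R(u)=\Psi(u)-\Psi(0)-fDu.$$

*Then $R(u_N)=o_p(1)$ for any random vectors $u_N=O_p(1)$, however they depend on the data.*

*Proof.* Fix $K>0$ and let $B=\{u:|u|\le K+2\}$. For nonrandom $u\in B$, put $p_i=F(q+a_i^\top u)-F(q)$. Then

$$\mathbb ER(u)=\sum_ia_i(p_i-fa_i^\top u),\qquad\mathbb E|R(u)-\mathbb ER(u)|^2\le\sum_i|a_i|^2|p_i|.$$

By (6) and differentiability at $q$, both tend to zero uniformly on $B$. By Fubini's theorem, $J_N=\int_B|R(u)|\,du$ satisfies $\mathbb EJ_N\to0$.

For all $u$ and $v$, every summand of $v^\top(\Psi(u+v)-\Psi(u))$ is nonnegative. Hence

$$v^\top R(u)\le v^\top R(u+v)+fc|v|^2.$$

Let $|u|\le K$ and $0<\eta<1$. Choose a unit vector $n$ with $n^\top R(u)=|R(u)|$. Average the last inequality over $v$ in the ball with center $\eta n$ and radius $\eta$, whose volume we call $V_\eta$. On this ball $v$ has mean $\eta n$ and norm at most $2\eta$, and $u+v\in B$. Dividing by $\eta$, we obtain

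$$|R(u)|\le 2J_N/V_\eta+4fc\,\eta\qquad\text{for all }|u|\le K.\tag{13}$$

Now take $K$ so large that $\Pr(|u_N|>K)$ is uniformly small, take $\eta$ small, and let $N\to\infty$. $\square$

**Limit law.** Since $F$ is continuous at $q$, we have $F(q)=\alpha$. Put

$$\varphi(y)=(\alpha-\mathbb I\{y\le q\})/f,\qquad W=N^{-1/2}\sum_i\varphi(\varepsilon_i)=O_p(1).$$

Fix $\eta>0$ and apply Lemma 1 to $u_N=[W\pm\eta;\,N^{1/2}\delta]$, for which $a_i^\top u_N=N^{-1/2}(W\pm\eta)+h_i$. Because $D$ is block diagonal, the first coordinate of the conclusion reads

$$N^{1/2}\Big\{G\big(q+N^{-1/2}(W\pm\eta)\big)-\alpha\Big\}=\pm f\eta+o_p(1).$$

By (12), $|N^{1/2}(\hat q-q)-W|\le\eta$ with probability tending to one. Thus $N^{1/2}(\hat q-q)=W+o_p(1)$. Substituting this in (4) and using (7) with $\chi(y)=y$ proves (8). $\square$

## Appendix B: Proof for the LSR Estimator of $\mathsf{AV@R}_\alpha(Y|x)$

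We compare

$$\hat A=\rho_N(\boldsymbol\varepsilon-h)=\min_t\Big\{t+\frac{\sum_i[\varepsilon_i-h_i-t]_+}{(1-\alpha)N}\Big\}\qquad\text{with}\qquad A=q+\frac{\sum_i[\varepsilon_i-q]_+}{(1-\alpha)N}.$$

The minimum is attained at $\hat q$. By (1), $A$ is an average of iid variables with mean $\rho(\varepsilon)$ and variance $\gamma^2$.

Since $\Pr(\varepsilon>q)\le1-\alpha\le\Pr(\varepsilon\ge q)$, we can choose $\kappa\in[0,1]$ so that $s_i=\mathbb I\{\varepsilon_i>q\}+\kappa\,\mathbb I\{\varepsilon_i=q\}$ has mean $1-\alpha$. The number $s_i$ is a subgradient of $[\,\cdot\,]_+$ at $\varepsilon_i-q$. This function has slopes in $[0,1]$ and is linear on each side of zero. So for every real $v$,

$$0\le[\varepsilon_i-q-v]_+-[\varepsilon_i-q]_++s_iv\le|v|\,\mathbb I\{|\varepsilon_i-q|\le|v|\}.$$

To bound $\hat A$ from below, take $t=\hat q$ and use the left inequality with $v=h_i+\hat q-q$. To bound it from above, take $t=q$ and use the right inequality with $v=h_i$, followed by Cauchy–Schwarz. With $M=\#\{i:|\varepsilon_i-q|\le|h_i|\}$, this gives

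$$-(\hat q-q)\sum_i(s_i-\mathbb Es_i)\ \le\ (1-\alpha)N(\hat A-A)+\sum_is_ih_i\ \le\ M^{1/2}|h|.\tag{14}$$

**Consistency.** The left side of (14) is $o(N)$ w.p.1, because $\hat q$ is bounded. Both $|\sum_is_ih_i|$ and $M^{1/2}|h|$ are at most $N^{1/2}|h|$, which is $o(N)$ w.p.1 by (11). Hence $\hat A-A\to0$ w.p.1. The strong law for $A$ and identity (4) give consistency.

**Limit law.** Under the additional hypotheses, the same three terms are $o_p(N^{1/2})$.

- The left side is $o_p(1)\,O_p(N^{1/2})$, because $\hat q\to q$.
- We have $\sum_is_ih_i=(N^{1/2}\delta)^\top\big(N^{-1/2}\sum_iz_is_i\big)=O_p(1)$. Indeed, the second factor has mean zero and covariance matrix $\operatorname{Var}(s_1)C_N$.
- By (11), $\limsup M/N\le\Pr(|\varepsilon-q|\le\eta)$ w.p.1 for each $\eta>0$. As there is no atom at $q$, we get $M/N\to0$. Also $|h|=O_p(1)$.

Thus $\hat A=A+o_p(N^{-1/2})$. Substitute this in (4) and use (7) with $\varphi(y)=q+[y-q]_+/(1-\alpha)-\rho(\varepsilon)$ and $\chi(y)=y$. This proves (9). $\square$

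## Appendix C: Proof for the Mixed Quantile Estimator

In (5), change variables to $\theta=(t_1,\dots,t_r,w)$, where

$$w=N^{1/2}(b-\beta),\qquad t_j=N^{1/2}\big(m_j-\beta_0-q_j+(b-\beta)^\top\bar X\big).$$

The objective becomes the convex function

$$\Lambda(\theta)=\sum_j\sum_i\psi_j\big(\varepsilon_i-q_j-a_i^\top[t_j;w]\big).$$

Let $\check\theta$ be the minimizer corresponding to $(\check m,\check b)$. The left side of (10) equals $\sum_j\lambda_j\check t_j+(x-\bar X)^\top\check w$.

Put $\xi_j(y)=\alpha_j-\mathbb I\{y\le q_j\}$ and $\chi=\sum_j\xi_j/\sum_jf_j$. Define $\theta^\circ=O_p(1)$ by

$$t_j^\circ=N^{-1/2}\sum_i\xi_j(\varepsilon_i)/f_j,\qquad w^\circ=C_N^{-1}N^{-1/2}\sum_iz_i\chi(\varepsilon_i).$$

As a function of $[t_j;w]$, the $j$th inner sum of $\Lambda$ has the subgradient

$$\sum_ia_i\big(\mathbb I\{\varepsilon_i\le q_j+a_i^\top[t_j;w]\}-\alpha_j\big).$$

Apply Lemma 1 at each $q_j$ and add. For any random $\theta=O_p(1)$, this gives a subgradient of $\Lambda$ of the form

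$$g(\theta)=H(\theta-\theta^\circ)+o_p(1),\qquad H=\operatorname{diag}\Big(f_1,\dots,f_r,\ \big(\textstyle\sum_jf_j\big)C_N\Big).$$

We now shrink $\check\theta$ toward $\theta^\circ$, a standard device in convex estimation (e.g., van de Geer 2002). Let

$$v=\frac{\check\theta-\theta^\circ}{2+|\check\theta-\theta^\circ|},\qquad\theta=\theta^\circ+v.$$

Then $|v|<1$, so $\theta=O_p(1)$, and $\check\theta-\theta$ is a positive multiple of $v$. Since $0\ge\Lambda(\check\theta)-\Lambda(\theta)\ge g(\theta)^\top(\check\theta-\theta)$, we get

$$0\ge v^\top g(\theta)=v^\top Hv+o_p(1).$$

The matrix $H$ has a positive definite limit. Hence $v=o_p(1)$, and so $\check\theta=\theta^\circ+o_p(1)$.

Finally, $\operatorname{Cov}(\xi_j(\varepsilon),\xi_l(\varepsilon))=\Delta_{jl}$, and (7) with $\varphi=\sum_j\lambda_j\xi_j/f_j$ proves (10). $\square$
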